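# Semi-Infinite Optimization: Characterization of Stable Feasible Sets without Compactness

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider the feasible set $M[H,G]=\{x\in\mathbb R^n\mid H(x)=0,\ G(x,y)\ge0,\ y\in Y\}$, with fewer than $n$ equations and a compact index set $Y$. Jongen, Twilt, and Weber proved that its topological stability under strong $C^1$-perturbations is equivalent to the extended Mangasarian–Fromovitz constraint qualification (EMFCQ), provided that $M[H,G]$ is compact, $H$ is $C^2$, and $Y$ is a smooth manifold with corners. We characterize stability for $C^k$-data in the strong $C^k$-topology, $1\le k\le\infty$, without compactness of $M[H,G]$. For $k=1$ and any compact $Y$, the exact condition is still EMFCQ. For $k\ge2$ and $Y$ defined by smooth constraints with independent active gradients, EMFCQ is no longer necessary. Stability then holds if and only if every violation of EMFCQ is a *pinhole*, a point described by a strong second-order condition, and the removal of small balls around any set of pinholes preserves the homeomorphism type. For connected feasible sets with finitely many pinholes or finitely many ends, the last condition is made explicit in terms of spherical boundary components.

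**Key Words.** Semi-infinite optimization, topological stability, noncompact feasible sets, Whitney topologies, strong second-order condition.

## 1. Introduction

We are concerned with the constraints of the semi-infinite problem

$$\text{(SIP)}\quad\text{minimize } f \text{ on } M[H,G],\tag{1a}$$

$$M[H,G]=\{x\in\mathbb R^n\mid H(x)=0,\ G(x,y)\ge0\text{ for all }y\in Y\}.\tag{1b}$$

Here, $Y\subset\mathbb R^r$ is nonempty and compact. The mappings $H=(h_1,\dots,h_m):\mathbb R^n\to\mathbb R^m$ and $G:\mathbb R^n\times\mathbb R^r\to\mathbb R$ are at least $C^1$, and $d:=n-m\ge1$. The marginal function and the set of active indices are

$$\phi_G(x)=\min_{y\in Y}G(x,y),\qquad E_G(x)=\{y\in Y\mid G(x,y)=0\}.\tag{2}$$

The feasible set is called stable if small perturbations of $(H,G)$ preserve its homeomorphism type. The main theorem of Jongen, Twilt, and Weber (Ref. 1, Theorem 2.3) states that stability in the strong $C^1$-topology is equivalent to EMFCQ. It assumes that $M[H,G]$ is compact, that $H$ is $C^2$, and that $Y$ is a smooth manifold with corners. The case of finite $Y$ is due to Guddat, Jongen, and Rückmann (Ref. 2).

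The closest later work is that of Jiménez and Rückmann (Ref. 3), who showed for noncompact feasible sets that EMFCQ is equivalent to certain topological stability conditions; see also the survey in Ref. 4. Index sets depending on $x$ are treated in Ref. 5, and the local singularities of generic families of finite constraint systems are studied in Ref. 6.

In Refs. 1–3, stability comes down to the constraint qualification. Our main result shows that a different condition is the right one when the feasible set is noncompact and second derivatives of the perturbations are controlled. For index sets as in Ref. 1 and every $2\le k\le\infty$, we determine all stable feasible sets in the strong $C^k$-topology (Theorem 2.3). Exactly one kind of violation of EMFCQ is compatible with stability. We call it a pinhole, because a small perturbation can do no more than open a small hole there. Stability then depends on whether the feasible set absorbs the new holes, and this does happen for real-analytic data in every dimension. The local part of the result characterizes the data for which all nearby feasible sets are $d$-dimensional manifolds with boundary (Theorem 2.2). To our knowledge, these characterizations are new.

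We also treat $k=1$ (Theorem 2.1). There, the equivalence of Ref. 1 holds with all three of the above assumptions removed. This is a companion to Ref. 3, and no priority is claimed where the two overlap.

Several tools are borrowed. Flows along Mangasarian–Fromovitz vectors, and perturbation to a nondegenerate situation followed by local reduction, come from Refs. 1 and 2. The second-order condition defining a pinhole is Robinson's (Ref. 7), applied to an auxiliary problem. Our density proof uses Minty's parametrization (Ref. 8). The necessity proof in Ref. 1 ends by comparing global homotopy types, which relies on compactness. We use local invariants instead: isolated points for $k=1$, and local homology for $k\ge2$.

Section 2 presents the theorems and two examples. All lemmas and proofs are collected in Section 3.

## 2. Definitions and Main Results

For $1\le k\le\infty$, let

$$\mathcal P^k=C^k(\mathbb R^n,\mathbb R^m)\times C^k(\mathbb R^n\times\mathbb R^r,\mathbb R)$$

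carry the strong (Whitney) topology $C^k_s$; cf. Ref. 9. For finite $k$, a basic neighborhood bounds the perturbation and its derivatives up to order $k$ by a positive continuous function. The topology $C^\infty_s$ is generated by those of finite order.

By a *$d$-manifold* we mean a topological manifold of dimension $d$, possibly empty and possibly with boundary. We often write $M$ for $M[H,G]$.

**Definition 2.1.** EMFCQ holds at $\bar x\in M$ if $\operatorname{rank}DH(\bar x)=m$ and some $\xi\in\operatorname{Ker}DH(\bar x)$, called an EMF-vector, satisfies $D_xG(\bar x,y)\xi>0$ for all $y\in E_G(\bar x)$. The set of points of $M$ at which EMFCQ fails is denoted by $S$.

Since $Y$ is compact, $S$ is closed.

**Definition 2.2.** Let $(H,G)\in\mathcal P^k$. The set $M[H,G]$ is *$C^k$-stable* if $M[\tilde H,\tilde G]$ is homeomorphic to it for all $(\tilde H,\tilde G)$ in some neighborhood of $(H,G)$ in $\mathcal P^k$.

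**Theorem 2.1. First-Order Stability Theorem.** Let $Y$ be any nonempty compact set, and let $(H,G)\in\mathcal P^1$. The following are equivalent:

(a) EMFCQ holds at every point of $M[H,G]$.

(b) For each $(\tilde H,\tilde G)$ in some $C^1_s$-neighborhood of $(H,G)$, a homeomorphism of $\mathbb R^n$ carries $M[H,G]$ onto $M[\tilde H,\tilde G]$.

(c) $M[H,G]$ is $C^1$-stable.

(d) For each $(\tilde H,\tilde G)$ in some $C^1_s$-neighborhood of $(H,G)$, the set $M[\tilde H,\tilde G]$ has no isolated point.

For $k\ge2$, we use index sets of the kind considered in Ref. 1. The compact set $Y$ is called *regular* if

$$Y=\{y\in\mathbb R^r\mid u_i(y)=0,\ i\in I,\ \ v_j(y)\ge0,\ j\in J\},\tag{3}$$

with finitely many $C^\infty$-functions whose active gradients are linearly independent at each point of $Y$. Put $J_0(y)=\{j\in J\mid v_j(y)=0\}$.

**Definition 2.3.** Let $Y$ be regular and $(H,G)\in\mathcal P^2$. A point $\bar x\in M$ is a *pinhole* if the following conditions hold:

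(PH1) $\operatorname{rank}DH(\bar x)=m$, and $E_G(\bar x)$ consists of a single point $\bar y$.

(PH2) There are multipliers $\lambda\in\mathbb R^m$, $\alpha_i\in\mathbb R$, $\beta_j\ge0$ such that $DL(\bar x,\bar y)=0$, where

$$L(x,y)=G(x,y)-\lambda^TH(x)-\sum_{i\in I}\alpha_iu_i(y)-\sum_{j\in J_0(\bar y)}\beta_jv_j(y).$$

(PH3) The Hessian $D^2L(\bar x,\bar y)$ with respect to $(x,y)$ is positive definite on

$$\operatorname{Ker}DH(\bar x)\times\{\eta\mid Du_i(\bar y)\eta=0,\ i\in I;\ \ Dv_j(\bar y)\eta=0\text{ whenever }\beta_j>0\}.$$

The multipliers are unique. Conditions (PH2) and (PH3) form the strong second-order sufficient condition for minimizing $G$ on $H^{-1}(0)\times Y$, jointly in both variables. By (PH2), every pinhole belongs to $S$.

Suppose that $S$ consists of pinholes. We shall see that $S$ is then discrete and that $M$ is a $d$-manifold with

$$\partial M=\{x\in M\mid\phi_G(x)=0\}\setminus S.\tag{4}$$

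For $T\subset S$, put

$$M_T=M\setminus\bigcup_{s\in T}\{x\mid\|x-s\|<r_s\}.\tag{5}$$

The radii $r_s>0$ are taken sufficiently small. The homeomorphism type of $M_T$ is then independent of them (Remark 3.2).

**Theorem 2.2. Unfolding Theorem.** Let $Y$ be regular, $2\le k\le\infty$, and $(H,G)\in\mathcal P^k$. The following are equivalent:

(a) All pairs in some $C^k_s$-neighborhood of $(H,G)$ have $d$-manifolds as feasible sets.

(b) Every point of $S$ is a pinhole.

In this case, the homeomorphism types of the feasible sets occurring in any sufficiently small $C^k_s$-neighborhood of $(H,G)$ are exactly those of the sets $M_T$, $T\subset S$.

Our main result is the following.

**Theorem 2.3. Higher-Order Stability Theorem.** Let $Y$ be regular, $2\le k\le\infty$, and $(H,G)\in\mathcal P^k$. Then $M[H,G]$ is $C^k$-stable if and only if both of the following conditions hold:

(i) every feasible point at which EMFCQ fails is a pinhole;

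(ii) $M_T$ is homeomorphic to $M$ for every $T\subset S$.

Condition (ii) involves only the set $M$ and the position of the pinholes. To make it explicit, call a component of $\partial M$ a *boundary sphere* if it is homeomorphic to the sphere $\mathbb S^{d-1}$. For $d=1$, count each boundary point as a boundary sphere.

Recall that an end of $M$ assigns to each compact $K\subset M$ a component of $M\setminus K$, compatibly with inclusions. A sequence of points or sets converges to the end if, for each $K$, it eventually lies in the assigned component.

**Theorem 2.4. Boundary Sphere Theorem.** In the setting of Theorem 2.3, suppose that $S$ is nonempty and consists of pinholes.

(a) If $M$ is $C^k$-stable, then it has infinitely many boundary spheres.

(b) Let $M$ be connected, and suppose that $S$ is finite or that $M$ has finitely many ends. Then $M$ is $C^k$-stable if and only if it has infinitely many boundary spheres and every end which is a limit of pinholes is also a limit of boundary spheres.

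**Corollary 2.1.** In the setting of Theorem 2.3, suppose that $M$ is compact or that $H,G,u_i,v_j$ are polynomial. Then $M$ is $C^k$-stable if and only if EMFCQ holds on $M$.

The corollary does not extend to real-analytic data.

**Example 2.1.** Let $m=0$, $Y=[-1,1]$, and

$$G(x,y)=y^2+\|x\|^2q(x),\qquad q(x)=\cos x_1+x_2^2+\dots+x_n^2.\tag{6}$$

Then $M=\{q\ge0\}$, and $Dq\ne0$ on $\{q=0\}$. Hence $S=\{0\}$. The origin is a pinhole, since $D^2G(0,0)$ is twice the identity.

For $n=1$, both $M$ and $M_{\{0\}}$ are locally finite disjoint unions of infinitely many compact intervals. For $n\ge2$, the set $M$ is the complement of an infinite row of bounded open convex sets with disjoint closures. It is thus connected and has infinitely many boundary spheres. By Theorems 2.3 and 2.4, $M$ is $C^k$-stable for every $k\ge2$, although EMFCQ fails. By Theorem 2.1, it is not $C^1$-stable.

**Example 2.2.** In (6), replace $y^2$ by $y_1^2+4y_1y_2+y_2^2$, and take $Y=[0,1]^2$. The marginal function is unchanged, and $G$ still grows quadratically on $\mathbb R^n\times Y$ near the origin. But all multipliers vanish there and the Hessian is indefinite, so (PH3) fails. The feasible set is now unstable for every $k$. Thus, for $k\ge2$, stability cannot be read off from $H$ and $\phi_G$.

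## 3. Lemmas and Proofs of the Theorems

We begin with some conventions. Prescribing a positive bound for a $C^j$-norm on each member of a locally finite family of compact sets defines a strong neighborhood. The word *close* refers to such bounds. In the sufficiency arguments, the bounds for $G$ and its derivatives are needed only on $\mathbb R^n\times Y$. We fix a smooth function $\omega:\mathbb R^r\to[0,1]$ with compact support which equals one near $Y$.

The following facts hold for any compact $Y$.

**(F1)** If $W\supset M[H,G]$ is open, then $M[\tilde H,\tilde G]\subset W$ for close pairs. Indeed, $\|H\|+\max\{-\phi_G,0\}$ is continuous and positive outside $W$.

**(F2)** Let $\bar x\in M$ and $\operatorname{rank}DH(\bar x)=m$. By separation, EMFCQ fails at $\bar x$ if and only if there are $y^1,\dots,y^p\in E_G(\bar x)$ and $\lambda\in\mathbb R^m$ with

$$\sum_i\mu_iD_xG(\bar x,y^i)=\lambda^TDH(\bar x),\qquad\mu_i>0,\quad\sum_i\mu_i=1.\tag{7}$$

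**(F3)** The function $\phi_G$ is locally Lipschitz. Its one-sided derivative at $x$ in direction $\xi$ is the minimum of $D_xG(x,y)\xi$ over the minimizers $y$ of $G(x,\cdot)$ on $Y$ (Ref. 10).

**(F4)** Near a point where EMFCQ holds, $M$ is a $d$-manifold whose boundary is given by $\phi_G=0$ (Ref. 1, Theorem 2.1). Only compactness of $Y$ is needed. At a zero of $\phi_G$, take a chart of $H^{-1}(0)$ with an EMF-vector as last coordinate direction. By (F3), $M$ is locally the epigraph of a continuous function.

For regular $Y$, the first lemma follows from Ref. 1, Theorem 2.4. We prove it for all compact $Y$.

**Lemma 3.1.** For $1\le k\le\infty$, the $C^\infty$-pairs satisfying EMFCQ at all feasible points are dense in $\mathcal P^k$.

**Proof.** Smooth pairs are dense (Ref. 9, Chapter 2), so let $(H,G)$ be smooth and fix a neighborhood of it. A locally finite sum of small bump functions gives a smooth $\gamma:\mathbb R^n\to(0,\infty)$ such that

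$$\big(H(x)-\gamma(x)b,\ \ G(x,y)+\gamma(x)\omega(y)(c^Tx+t)\big)$$

lies in this neighborhood whenever $\|b\|,\|c\|,|t|\le1$. By Sard's theorem, we can fix such a $b$ which is a regular value of $H/\gamma$. Let $N=\{H/\gamma=b\}$. Division by $\gamma$ affects neither feasibility nor EMFCQ. It therefore suffices to show that, for almost all such $(c,t)$, the inequalities $G/\gamma+c^Tx+t\ge0$ satisfy EMFCQ on $N$.

Fix a compact coordinate ball $N'\subset N$. Call $(x,c,t)$ bad if $x\in N'$ is feasible for $(c,t)$ and violates EMFCQ. By (F2), some convex combination

$$\ell(x')=\sum_i\mu_iG(x',y^i)/\gamma(x')+c^Tx'+t$$

then vanishes at $x$, together with its derivative along $N$. Hence $\ell(x')\le\kappa\|x'-x\|^2$ on $N'$, with $\kappa$ independent of the bad triple. If $(x',c',t')$ is also bad, the feasibility of $x'$ yields

$$(c'-c)^Tx'+t'-t\ge-\kappa\|x'-x\|^2.\tag{8}$$

Add (8) to the inequality obtained by interchanging the two triples. With $z=c+(2\kappa+1)x$ and $z'$ defined likewise, we get

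$$(z'-z)^T(x'-x)\ge\|x'-x\|^2.$$

So, on the bad triples, $x$ is a Lipschitz function of $z$. The same then holds for $c$ and, by (8) and its counterpart, for $t$. The corresponding parameters $(c,t)\in\mathbb R^{n+1}$ form a Lipschitz image of a subset of $\mathbb R^n$, which is a null set. Countably many balls $N'$ cover $N$. $\square$

**Lemma 3.2.** Let $j\in\{1,2\}$ and $H\in C^j$, and suppose that $DH$ has rank $m$ on a closed set $K$. Then there is an open set $W\supset K$ with the following property. Given a $C^j_s$-neighborhood of the identity, every $\tilde H$ sufficiently $C^j$-close to $H$ admits a $C^j$-diffeomorphism $\Psi$ of $\mathbb R^n$ in that neighborhood such that $\tilde H\circ\Psi=H$ on $W$.

**Proof.** For $m=0$, take the identity. Otherwise, let $O$ be the open set where $DH$ has rank $m$. Approximating a continuous right inverse of $DH$, we find a smooth $n\times m$ matrix function $B$ on $O$ with $\|DH\cdot B-I_m\|<1/4$. Choose a continuous $\delta>0$ on $O$ such that $\delta\|B\|\le1$ and

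$$\|DH(x+B(x)u)B(x)-I_m\|<1/3,\qquad\|u\|\le\delta(x).\tag{9}$$

Let $\theta$ be a smooth function on $\mathbb R^n$ with support in $O$ which equals one on an open set $W\supset K$.

For close $\tilde H$ and $x\in\operatorname{supp}\theta$, inequality (9) holds for $\tilde H$ with $1/2$ in place of $1/3$, and $\|\tilde H(x)-H(x)\|<\delta(x)/2$. Then

$$u\mapsto u-\tilde H(x+B(x)u)+H(x)$$

is a contraction of the ball $\|u\|\le\delta(x)$. Its fixed point $u(x)$ satisfies

$$\tilde H(x+B(x)u(x))=H(x),\qquad\|u(x)\|\le2\|\tilde H(x)-H(x)\|.\tag{10}$$

By the implicit function theorem, $u$ is $C^j$ near $\operatorname{supp}\theta$. Differentiation of (10) shows that $u$ tends to zero in $C^j$ on any compact part of $\operatorname{supp}\theta$, as $\tilde H$ tends to $H$ in $C^j$ within distance one of that part. Hence $\Psi=\mathrm{id}+\theta Bu$ is as close to the identity as desired. It is a diffeomorphism as soon as $\|D\Psi-I_n\|\le1/2$ everywhere. $\square$

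**Remark 3.1.** Suppose that $(H,G)\in\mathcal P^j$ and that $DH$ has rank $m$ on $M$. Apply Lemma 3.2 with $K=M$, and put $\hat G(x,y)=\tilde G(\Psi(x),y)$. If $(\tilde H,\tilde G)$ is sufficiently $C^j$-close to $(H,G)$, then $\hat G$ is as $C^j$-close to $G$ on $\mathbb R^n\times Y$ as desired. Moreover,

$$\Psi^{-1}(M[\tilde H,\tilde G])=M[\tilde H\circ\Psi,\hat G]=M[H,\hat G],$$

because the last two sets lie in $W$ by (F1). So only perturbations of $G$ have to be considered.

**Lemma 3.3.** Let $(H,G)\in\mathcal P^1$. Let $C\subset H^{-1}(0)$ be closed, with $\phi_G\ne0$ on its boundary relative to $H^{-1}(0)$. Suppose that EMFCQ holds on $M\setminus C$. Then, for every $\tilde G$ sufficiently $C^1$-close to $G$, there is a homeomorphism $\Theta$ of $\mathbb R^n$ which fixes $C$ pointwise and satisfies

$$\Theta(M\setminus C)=M[H,\tilde G]\setminus C.$$

**Proof.** Write $\phi=\phi_G$ and $\tilde\phi=\phi_{\tilde G}$. The set $Z=\{x\in M\setminus C\mid\phi(x)=0\}$ is closed. Apply Lemma 3.2 to $K=Z$ and a smooth approximation of $H$. After the resulting global $C^1$-change of coordinates, $H$ is smooth near $Z$.

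Given an EMF-vector at a point of $Z$, project it orthogonally onto $\operatorname{Ker}DH(x)$ for nearby $x$. Patch these local fields by a partition of unity. Since the minimizers of $G(x,\cdot)$ depend upper semicontinuously on $x$, we obtain a smooth field $\xi$ near $Z$ with

$$DH(x)\xi(x)=0,\qquad D_xG(x,y)\xi(x)>0\ \text{ for all minimizers } y\text{ of }G(x,\cdot)_{|Y}.\tag{11}$$

Choose an open set $\Omega\supset Z$, disjoint from $C$, on whose closure (11) holds. Let $\theta:\mathbb R^n\to[0,1]$ be smooth, with support in $\Omega$, and equal to one near $Z$. Put

$$\psi=(1-\theta)\phi+\theta\tilde\phi.$$

By (F3) and compactness, on each compact part of $\overline\Omega$ the directional derivatives of $\phi$ and $\tilde\phi$ along $\xi$ have a positive lower bound, uniformly for close $\tilde G$. The additional term $(\tilde\phi-\phi)D\theta\,\xi$ in the derivative of $\psi$ is small. So, for close $\tilde G$, both $\phi$ and $\psi$ increase strictly along the trajectories of $\xi$ in $\Omega$.

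Let $\Phi$ be the local flow in $\Omega$. Cover $\operatorname{supp}\theta$ by a locally finite family of compact subsets $K_i$. Choose $\delta_i>0$ such that $\Phi$ is defined on $K_i\times[-\delta_i,\delta_i]$ and moves points there by at most one. For close $\tilde G$,

$$\psi(\Phi(x,-\delta_i))<\phi(x)<\psi(\Phi(x,\delta_i)),\qquad x\in K_i,$$

and the same holds with $\phi$ and $\psi$ interchanged. Outside $\operatorname{supp}\theta$, the two functions agree. Consequently, they have the same range on each maximal trajectory.

For $x\in\Omega$, there is thus a unique $\tau(x)$ with $\psi(\Phi(x,\tau(x)))=\phi(x)$. The function $\tau$ is continuous by strict monotonicity, and it vanishes outside $\operatorname{supp}\theta$. Extend $\Theta(x)=\Phi(x,\tau(x))$ by the identity. Interchanging $\phi$ and $\psi$ gives a continuous inverse. We have $H\circ\Theta=H$ and $\psi\circ\Theta=\phi$.

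Finally, $\phi$ has no zero on the closure of $\{x\in H^{-1}(0)\setminus C\mid\theta(x)\ne1\}$. For close $\tilde G$, the functions $\phi,\tilde\phi,\psi$ have the same sign there. Hence $\psi\ge0$ is equivalent to $\tilde\phi\ge0$ on all of $H^{-1}(0)\setminus C$. $\square$

**Lemma 3.4.** Let $(H,G)\in\mathcal P^1$ and $\bar x\in S$. Every $C^1_s$-neighborhood of $(H,G)$ contains a pair whose feasible set has $\bar x$ as an isolated point.

**Proof.** Let $\bar x=0$. Put $\chi_\delta(x)=\chi(x/\delta)$, where $\chi$ is a smooth bump function equal to one near $0$. If $R$ is $C^1$ with $R(0)=0$ and $DR(0)=0$, then $\chi_\delta R\to0$ in $C^1$ as $\delta\to0$.

*Case 1.* $\operatorname{rank}DH(0)<m$. Choose a unit vector $\lambda$ with $\lambda^TDH(0)=0$. Keep $G$, and put

$$R=\|x\|^2-\lambda^TH,\qquad\tilde H=H+\chi_\delta R\,\lambda.$$

The origin remains feasible, and $\lambda^T\tilde H(x)=\|x\|^2$ near it.

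*Case 2.* $\operatorname{rank}DH(0)=m$. With the data of (7), keep $H$, and put

$$R=\lambda^TH-\sum_i\mu_iG(\cdot,y^i)-\|x\|^2,\qquad\tilde G=G+\omega\chi_\delta R.$$

The origin remains feasible. Every nearby feasible $x$ satisfies $0\le\sum_i\mu_i\tilde G(x,y^i)=-\|x\|^2$. $\square$

**Proof of Theorem 2.1.** Remark 3.1 and Lemma 3.3, with $C=\varnothing$, show that (a) implies (b). Clearly, (b) implies (c). Under (c), Lemma 3.1 and (F4) show that all nearby feasible sets are homeomorphic to a $d$-manifold. Since $d\ge1$, this gives (d). By Lemma 3.4, (d) implies (a). $\square$

The definition of stability in Ref. 1 admits only $\tilde H\in C^2$. If $H\in C^2$, the pairs constructed in Lemmas 3.1 and 3.4 meet this restriction. So the proof also applies to that definition.

From now on, $Y$ is regular and $k\ge2$. We use the following coordinates.

Near a feasible point $\bar x$ with $\operatorname{rank}DH(\bar x)=m$, complete $H$ to a $C^k$-coordinate system centered at $\bar x$. We restrict to $H^{-1}(0)$ and denote the remaining coordinates by $x\in\mathbb R^d$. Near $\bar y\in Y$, complete the $u_i$ and the active $v_j$ to smooth coordinates centered at $\bar y$, and restrict to the zero set of the $u_i$. Then $Y$ is locally given by $y_1\ge0,\dots,y_l\ge0$, where $l=|J_0(\bar y)|$.

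Suppose, in addition, that $E_G(0)=\{\bar y\}$ and $D_xG(0,\bar y)=0$ in these coordinates. Since $\bar y$ minimizes $G(0,\cdot)$ on $Y$, this amounts to (PH1) and (PH2), with $\beta_j=\partial G/\partial y_j(0,\bar y)$. Split $y=(w,z)$, where $w$ collects the coordinates with $\beta_j>0$. Locally, $Y=\{w\ge0,\ z\in K\}$, where $K$ is a product of lines and half-lines. Put

$$g(x,z)=G(x,0,z),\qquad K_0=\{z\in K\mid\|z\|\le\rho\},\qquad Y_0=\{0\le w_j\le\rho\}\times K_0.\tag{12}$$

Here $\rho>0$ is so small that all $\partial G/\partial w_j$ are positive on $\{0\}\times Y_0$. Note that $G(0,\cdot)$ has a positive lower bound on $Y\setminus Y_0$.

We have $g(0)=0$ and $Dg(0)=0$. The function $g$ is the restriction of $L$ to a manifold whose tangent space is the one in (PH3), and $DL(\bar x,\bar y)=0$. Therefore,

$$\text{(PH3) holds}\iff D^2g(0)\text{ is positive definite}.\tag{13}$$

**Lemma 3.5.** Let $s$ be a pinhole. Every sufficiently small closed coordinate ball $\Delta\subset H^{-1}(0)$ centered at $s$ has the following properties:

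(i) $\phi_G>0$ on $\Delta\setminus\{s\}$;

(ii) if $\tilde G$ is sufficiently $C^2$-close to $G$ on $\Delta\times Y$, then $\phi_{\tilde G}>0$ on $\partial\Delta$, and $\{x\in\Delta\mid\phi_{\tilde G}(x)<0\}$ is convex in the coordinates.

**Proof.** By (13), we can choose first $\rho$ and then $\Delta$ so small that:

- $D^2g$ is positive definite on $\Delta\times K_0$;
- all $\partial G/\partial w_j$ are positive on $\Delta\times Y_0$;
- $G>0$ on $\Delta\times\overline{Y\setminus Y_0}$.

Then $G(x,w,z)\ge g(x,z)$ on $\Delta\times Y_0$, and $g>0$ there unless $(x,z)=0$. This gives (i).

The three properties, and the positivity of $\phi_G$ on $\partial\Delta$, persist for close $\tilde G$. The set in (ii) is then the projection of the convex set $\{(x,z)\in\Delta\times K_0\mid\tilde G(x,0,z)<0\}$. $\square$

**Remark 3.2.** Suppose that $S$ consists of pinholes. By Lemma 3.5(i), the closed set $S$ is discrete, and $M$ coincides with $H^{-1}(0)$ near each of its points. With (F4), this shows that $M$ is a $d$-manifold with boundary (4). We fix pairwise disjoint balls $\Delta_s$, $s\in S$, as in Lemma 3.5 and of diameter at most one. They form a locally finite family.

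By a *hole* in $\Delta_s$ we mean a nonempty open convex set whose closure lies in the interior of $\Delta_s$. A homeomorphism of $\Delta_s$ fixing $\partial\Delta_s$ carries any hole onto the concentric open ball of half the radius. To see this, take a point $c$ of the hole. For each $b\in\partial\Delta_s$, map the segment $[c,b]$ piecewise linearly onto $[0,b]$, sending the point where it leaves the hole to $b/2$.

The squared Euclidean distance from $s$ is strictly convex near $s$ in the coordinates. Hence, for small $r_s$, the sets removed in (5) are holes. It follows that removing any one hole from each $\Delta_s$, $s\in T$, turns $M$ into a space homeomorphic to $M_T$.

The next two lemmas show that all other violations of EMFCQ can be perturbed into nonmanifold points. Recall that the local homology $H_*(X,X\setminus\{x\})$ of a $d$-manifold $X$ has total rank at most one and vanishes in degrees other than $d$.

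**Lemma 3.6.** Let $\phi_1,\dots,\phi_p$ be $C^2$-functions near $0\in\mathbb R^d$ which vanish at $0$. Suppose that the gradients $a_i=D\phi_i(0)$ are affinely independent and that

$$\sum_i\mu_ia_i=0,\qquad\mu_i>0,\quad\sum_i\mu_i=1.$$

Let $Q=\sum_i\mu_iD^2\phi_i(0)$ be nondegenerate on $V=\bigcap_i\operatorname{Ker}a_i$. If $X=\{\phi_1\ge0,\dots,\phi_p\ge0\}$ is a $d$-manifold near $0$, then $p=1$ and $Q$ is positive definite.

**Proof.** The $p-1$ independent vectors $a_i-a_1$, $i\ge2$, have common kernel $V$. So $\dim V=d-p+1$. Write

$$V=V_+\oplus V_-,\qquad\mathbb R^d=V_+\oplus V_-\oplus V',$$

with $Q$ positive definite on $V_+$ and negative definite on $V_-$. Let $\pi$ be the projection onto $V_+$.

For small $z\in V_+$, the implicit function theorem gives a continuous solution $\sigma(z)\in z+V'$ of the equations $\phi_1=\dots=\phi_p$, with $\sigma(z)=z+O(\|z\|^2)$. The common value is

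$$\sum_i\mu_i\phi_i(\sigma(z))=\tfrac12z^TQz+o(\|z\|^2)\ge0.$$

Thus $\sigma(z)\in X$ and $\pi(\sigma(z))=z$.

Next, $0$ is isolated in $X\cap\operatorname{Ker}\pi$. Otherwise, there are nonzero points $x^\nu\to0$ in this set with $x^\nu/\|x^\nu\|\to\eta$. Then $a_i\eta\ge0$ for all $i$, which forces $\eta\in V\cap\operatorname{Ker}\pi=V_-$. But $\sum_i\mu_i\phi_i(x^\nu)\ge0$ gives $\eta^TQ\eta\ge0$, a contradiction.

For a small neighborhood $X_0$ of $0$ in $X$ and a smaller ball $B\subset V_+$, we therefore have maps of pairs

$$(B,B\setminus\{0\})\xrightarrow{\ \sigma\ }(X_0,X_0\setminus\{0\})\xrightarrow{\ \pi\ }(V_+,V_+\setminus\{0\}).$$

Their composition is the inclusion, which induces an isomorphism of nonzero homology groups in degree $\dim V_+$. So the local homology of $X$ at $0$ is nonzero in that degree. Hence $\dim V_+=d$, which proves both assertions. $\square$

We shall use the reduction principle (Ref. 1, Section 2) in the following form. A minimum of $G(0,\cdot)_{|Y}$ is nondegenerate if, in the above coordinates, the derivatives with respect to $y_1,\dots,y_l$ are positive and the Hessian in the other $y$-coordinates is positive definite. If all active indices $y^1,\dots,y^p$ are nondegenerate minima, then locally $\phi_G=\min_i\phi_i$, with $C^2$-functions $\phi_i$ satisfying $\phi_i(0)=0$ and $D\phi_i(0)=D_xG(0,y^i)$.

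**Lemma 3.7.** Let $\mathcal O\subset\mathcal P^k$ be open, and suppose that all pairs in $\mathcal O$ have $d$-manifolds as feasible sets. Then, for every pair in $\mathcal O$, each feasible point violating EMFCQ is a pinhole.

**Proof.** To add a function *locally* at a compact set means to add its product with a cutoff function equal to one near that set. Functions given in the above coordinates are first extended so as to be independent of the suppressed coordinates. The cutoff is always fixed before the small parameter is chosen, so the perturbed pair stays in $\mathcal O$. Each step is proved for all pairs in $\mathcal O$, and may thus be applied to perturbed pairs later on.

*Step 1. $DH$ has rank $m$ at every feasible point.*

Suppose that the rank at $\bar x\in M$ is smaller. Add a small positive constant to $G$, locally at $\{\bar x\}\times Y$, so that no index is active at $\bar x$. Add a small linear function of $x-\bar x$ to $H$, locally at $\bar x$, so that the rank becomes $m-1$.

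After a linear change of basis in $\mathbb R^m$, the gradients of $h_1,\dots,h_{m-1}$ at $\bar x$ are independent and $Dh_m(\bar x)=0$. So $\bar x$ is a critical point of $h_m$ on the $(d+1)$-dimensional manifold $\{h_1=\dots=h_{m-1}=0\}$. Adding $\epsilon\|x-\bar x\|^2$ locally to $h_m$ makes it nondegenerate.

If $k\ge3$, apply the Morse lemma (Ref. 9, Chapter 6). If $k=2$, replace the restricted function near $\bar x$ by its quadratic Taylor polynomial in a chart; with the shrinking cutoff of Lemma 3.4, this change is $C^2$-small. In both cases, the feasible set is locally homeomorphic to the cone

$$\{(u,v)\in\mathbb R^a\times\mathbb R^b\mid\|u\|=\|v\|\},\qquad a+b=d+1.$$

If $ab=0$, this is a single point. Otherwise, its local homology at the vertex is the shifted reduced homology of $\mathbb S^{a-1}\times\mathbb S^{b-1}$, which has total rank three. Neither is possible in a $d$-manifold.

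From now on, we keep $H$ fixed and work in the coordinates $x\in\mathbb R^d$ around a feasible point $\bar x=0$.

*Step 2. Zero is not a convex combination of nonzero active gradients $D_xG(0,y)$.*

Otherwise, take a minimal such family, belonging to indices $y^1,\dots,y^p$. Then $p\ge2$. By Carathéodory's theorem, the gradients are affinely independent and the weights are positive.

Choose a smooth function $\psi(y)$ which is positive on $Y\setminus\{y^1,\dots,y^p\}$ and which, in the coordinates around each $y^i$, equals

$$\sum_{j\le l}y_j+\sum_{j>l}y_j^2.$$

Add $\epsilon\psi$ to $G$, locally at $\{0\}\times Y$. The $y^i$ are now the only active indices. They are nondegenerate minima, and their $x$-gradients are unchanged. So the reduction principle applies. A further local addition of a small multiple of $\|x\|^2$ makes the form $Q$ of Lemma 3.6 nondegenerate on $V$. That lemma gives $p=1$, a contradiction.

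*Step 3. An active index $\bar y$ with $D_xG(0,\bar y)=0$ is the only active index.*

Suppose that $y'\ne\bar y$ is also active, with gradient $a'$. We may assume $a'\ne0$, after adding a small linear function of $x$ locally at $(0,y')$. Now add $-\epsilon a'x$ locally at $(0,\bar y)$. The two cutoffs are chosen with disjoint supports. These operations do not change $G(0,\cdot)$, and they produce the active gradients $a'$ and $-\epsilon a'$. This contradicts Step 2.

Now let EMFCQ fail at $0$. By (F2) and Steps 2 and 3, we have $E_G(0)=\{\bar y\}$ and $D_xG(0,\bar y)=0$. So (PH1) and (PH2) hold, and the notation (12) is available. Fix an interior point $e$ of $K$; if there are no $z$-coordinates, take $e=0$.

*Step 4. $D^2g(0)$ is positive semidefinite.*

It suffices to prove this after adding an arbitrarily small positive multiple of $\|z\|^2$, locally at $\{0\}\times Y_0$. Thus we may assume that

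$$g_0(z):=g(0,z)\ge\epsilon\|z\|^2,\qquad z\in K_0.\tag{14}$$

We first show that $A=D^2g_0(0)$ is positive semidefinite. The argument is a local version of the classical fact that a suitable tilt of a nonconvex function has several minimizers.

Suppose that $A$ has a negative eigenvalue. For small $t>0$, let $\ell_t$ be an affine function supporting the convex envelope of $g_{0|K_0}$ at the interior point $te$. Then

$$\ell_t\le g_0\ \text{ on }K_0,\qquad\ell_t(te)\ge0.$$

By compactness and Carathéodory's theorem, $te$ is a convex combination of contact points, that is, of points in $K_0$ where $g_0=\ell_t$. The point $te$ is not itself a contact point, since $D^2g_0(te)$ has a negative eigenvalue. So there are two distinct contact points $z_t$ and $z_t'$.

For a fixed $\kappa>0$ and all small $t$, the ball of radius $\kappa t$ around $te$ lies in $K_0$. On this ball, $\ell_t\le g_0=O(t^2)$. Since $\ell_t(te)\ge0$, it follows that $\ell_t(te)=O(t^2)$ and $\|D\ell_t\|=O(t)$. Hence $\ell_t\to0$, and (14) gives $z_t\to0$.

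Subtract from $G$, locally at $\{0\}\times Y_0$, the affine function

$$\ell_t(z)+D_xg(0,z_t)\,x,$$

whose coefficients tend to zero with $t$. The origin remains feasible for small $t$. Indeed, $G(0,w,z)\ge g_0(z)\ge\ell_t(z)$ on $Y_0$, and $G(0,\cdot)$ has a positive lower bound on $Y\setminus Y_0$. The indices $(0,z_t)$ and $(0,z_t')$ are both active, and the first has zero $x$-gradient. This contradicts Step 3.

So $A$ is positive semidefinite. After adding another small multiple of $\|z\|^2$, we may assume it to be positive definite. Decrease $\rho$ so that $D^2g_0(z)$ is positive definite and all $\partial G/\partial w_j(0,w,z)$ are positive for $0\le w_j\le\rho$ and all $\|z\|\le2\rho$. Add to $G$, locally at $\{0\}\times Y_0$, the function

$$G(x,w,z-te)-G(x,w,z).$$

With the cutoff fixed, this perturbation tends to zero in $C^k_s$ as $t\to0$. For small $t>0$, the origin is feasible and its only active index is $(w,z)=(0,te)$. This index is a nondegenerate minimum, because $te$ is interior to $K$.

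The new marginal function is therefore $C^2$ near $0$, with zero gradient at $0$. Its Hessian there is the Schur complement

$$Q=g_{xx}(0)-g_{xz}(0)A^{-1}g_{zx}(0).$$

Add $\epsilon'\|x\|^2$ locally and apply Lemma 3.6 with $p=1$. We find that $Q+2\epsilon'I_d$ is positive definite for all small $\epsilon'>0$. Hence $Q$ is positive semidefinite, and so is $D^2g(0)$.

*Step 5. $D^2g(0)$ is positive definite.*

Suppose that $(\xi,\eta)\ne0$ lies in its kernel. If $\xi\ne0$, add $-\epsilon\|x\|^2$ locally to $G$. The new Hessian is negative on $(\xi,\eta)$.

If $\xi=0$, add $\epsilon x_1\eta^Tz$ instead. With $e_1$ the first unit vector of $\mathbb R^d$, the new Hessian takes on $(-te_1,\eta)$ the value

$$t^2g_{x_1x_1}(0)-2\epsilon t\|\eta\|^2,$$

which is negative for small $t>0$.

Neither perturbation changes $G(0,\cdot)$ or $DG(0,\bar y)$. So Step 4 applies to the new pair with the same splitting $(w,z)$, and we have a contradiction. By (13), the point $\bar x$ is a pinhole. $\square$

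**Proof of Theorem 2.2.** By Lemma 3.7, (a) implies (b). Assume (b). Since each $M_T$ is a $d$-manifold, it suffices to prove the last assertion of the theorem.

Let $(\tilde H,\tilde G)$ be $C^2$-close to $(H,G)$. By Remark 3.1 with $j=2$, we may assume that $\tilde H=H$. Apply Lemma 3.3 with $C=\bigcup_{s\in S}\Delta_s\subset M$. This gives

$$\Theta^{-1}(M[H,\tilde G])=M\setminus\bigcup_{s\in S}\{x\in\Delta_s\mid\phi_{\tilde G}(x)<0\}.$$

The $\Delta_s$ are locally finite, so the conditions of Lemma 3.5(ii) can be imposed for all $s$ at once. Each set removed on the right is then empty or a hole. By Remark 3.2, $M[H,\tilde G]$ is homeomorphic to some $M_T$.

Conversely, let $T\subset S$. For $s\in T$, choose a smooth $\chi_s\ge0$ with $\chi_s(s)=1$, whose support lies within distance one of $s$ and meets $H^{-1}(0)$ only in the interior of $\Delta_s$. For suitable $\epsilon_s>0$, the function

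$$\tilde G(x,y)=G(x,y)-\omega(y)\sum_{s\in T}\epsilon_s\chi_s(x)$$

lies in any prescribed $C^k_s$-neighborhood of $G$. By Lemma 3.5, $M[H,\tilde G]$ arises from $M$ by removing one hole from each $\Delta_s$, $s\in T$. So it is homeomorphic to $M_T$. $\square$

**Proof of Theorem 2.3.**

*Sufficiency.* By (i) and Theorem 2.2, every nearby feasible set is homeomorphic to some $M_T$. By (ii), it is homeomorphic to $M$.

*Necessity.* Let all feasible sets in an open neighborhood of $(H,G)$ be homeomorphic to $M$. By Lemma 3.1 and (F4), one of them is a $d$-manifold, and hence all are. Theorem 2.2 gives (i). It also shows that the type of each $M_T$ occurs in the neighborhood, which gives (ii). $\square$

For Theorem 2.4, we have to move infinitely many holes at once. A *tame ball* in a $d$-manifold $X$ is the image of the closed unit ball under an embedding $\mathbb R^d\to X\setminus\partial X$. We use two results from topology.

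- In a connected manifold without boundary, any tame ball can be carried onto any other by a homeomorphism with compact support. This disc theorem is a standard consequence of the annulus theorem (Refs. 11 and 12; see also Ref. 13).
- The boundary of a manifold has a collar (Ref. 14).

**Lemma 3.8.** Let $X$ be a connected $d$-manifold, $d\ge2$. Let $\mathcal B$ be a locally finite family of pairwise disjoint tame balls, and let $\sigma:\mathcal B\to\mathcal B$ be injective. Suppose that each $B$ is joined to $\sigma(B)$ by a path, and that these paths form a locally finite family. Then a homeomorphism of $X$ carries every $B\in\mathcal B$ onto $\sigma(B)$.

**Proof.** Next to each $B$, choose a small additional tame ball $B^*$ and a short path joining the two. Do this so that all balls remain disjoint and all families remain locally finite. It suffices to move first every $B$ to $B^*$, and then every $B^*$ to $\sigma(B)$. In each of these two tasks, we have pairs $(B_i,B_i')$ in which no ball occurs twice, joined by a locally finite family of paths.

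Let $W_i$ be a connected, relatively compact, open neighborhood of the union of the $i$th path and the finitely many balls meeting it. We can arrange that $W_i$ meets no further ball and that the family $(W_i)$ is locally finite. Delete from $W_i$ the boundary $\partial X$ and all balls other than $B_i,B_i'$. The rest is connected, since $d\ge2$. The disc theorem gives a homeomorphism $\Theta_i$, supported in $W_i$, which carries $B_i$ onto $B_i'$ and fixes all balls other than these two.

Let $\varrho:X\to[0,\infty)$ be continuous and proper. Choose $-1=R_0<R_1<\cdots$, tending to infinity, such that every $W_i$ meeting $\{\varrho\le R_j\}$ lies in $\{\varrho<R_{j+1}\}$. Each $W_i$ can then be assigned to a shell $\{R_{j-1}<\varrho<R_{j+1}\}$ containing it, and each shell receives finitely many $W_i$.

Within each shell, compose the corresponding $\Theta_i$. The shells with even $j$ are disjoint and locally finite, so these compositions define one homeomorphism of $X$. The same holds for odd $j$. The composition of the two carries each $B_i$ onto $B_i'$. $\square$

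**Proof of Theorem 2.4.**

*Part (a).* Let $s\in S$. The boundary of $M_{\{s\}}$ consists of $\partial M$ and one additional boundary sphere (two, if $d=1$). By Theorem 2.3, $M_{\{s\}}$ is homeomorphic to $M$. So the number of boundary spheres is infinite.

*Part (b).* A connected 1-manifold has at most two boundary points. In view of (a), we may therefore assume $d\ge2$.

Let $M$ be stable. By (a), only the condition on ends remains to be proved. It is void if $S$ is finite, so let $M$ have finitely many ends. The inclusion $M_S\subset M$ induces a bijection of ends, since paths can be rerouted along the connected boundaries of the locally finite family of removed balls. An end is a limit of boundary spheres of $M_S$ exactly if it is a limit of boundary spheres of $M$ or of pinholes. The number of ends which are limits of boundary spheres is finite, and it is the same for the homeomorphic spaces $M$ and $M_S$. The condition on ends follows.

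Conversely, assume the stated conditions, and let $T\subset S$. The boundary spheres form an infinite, locally finite family of compact connected sets. Hence at least one end is a limit of boundary spheres.

Split $T$ into finitely many sets $T_\nu$, each of which is finite or converges to an end $e_\nu$. For finite $T_\nu$, let $e_\nu$ be any end which is a limit of boundary spheres. By assumption, there are pairwise disjoint infinite families $\Sigma_\nu$ of boundary spheres converging to $e_\nu$.

Attach a $d$-ball, called a cap, along each of these spheres. The result is a connected $d$-manifold $X$, in which the caps are tame by the collar theorem. Let $\mathcal B$ consist of the caps and the closures of the holes removed in (5). Deleting the interiors of all caps from $X$ gives $M$. Deleting the interiors of all members of $\mathcal B$ gives $M_T$.

For each $\nu$, choose a bijection from the countably infinite family of balls belonging to $T_\nu$ and $\Sigma_\nu$ onto the family of caps belonging to $\Sigma_\nu$. Together, these define an injection $\sigma:\mathcal B\to\mathcal B$ whose image is the set of caps. As $B$ runs through the $\nu$th family, both $B$ and $\sigma(B)$ tend to $e_\nu$. They can thus be joined by paths of which only finitely many meet any given compact set.

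Lemma 3.8 yields a homeomorphism of $X$ carrying $M_T$ onto $M$. By Theorem 2.3, $M$ is $C^k$-stable. $\square$

**Proof of Corollary 2.1.** If $S=\varnothing$, then $M$ is stable by Theorem 2.3. Conversely, let $M$ be stable, so that $S$ consists of pinholes. If $M$ is compact, then $\partial M$ is a compact manifold. If the data are polynomial, then $\partial M$ is semialgebraic, by (4) and the Tarski–Seidenberg theorem. In both cases, $\partial M$ has finitely many components, and Theorem 2.4(a) forces $S=\varnothing$. $\square$
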